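\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{Diversified Block Sparse Bayesian Learning:\\ A Direct Proof of Exact Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the global minimum theorem of Zhang, Zhu and Xia for diversified block sparse Bayesian learning. One elementary inequality bounds the reconstruction error in terms of the cost, for all variances and all noise levels. Comparing a minimizer with the indicator of the true support then gives exact recovery in the noiseless limit, with a rate. We also prove the uniqueness of the minimizer, which the original theorem asserts without an argument. Finally, we show that the accompanying $\sqrt M$ bound on local minima is false, and prove a replacement.
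\end{abstract}

\section{Introduction}

Compressed sensing seeks a sparse vector $x^*\in\mathbb R^N$ from $M<N$ measurements
\begin{equation}\label{model}
y=\Phi x^*.
\end{equation}
We assume the Unique Representation Property (URP) \cite{GR}: any $M$ columns of $\Phi$ are linearly independent. Sparse Bayesian Learning (SBL) \cite{Tip} fits the variances of a Gaussian prior by maximum likelihood and returns the posterior mean. Its block version \cite{ZR} has one variance and one correlation matrix per block. In the diversified model (DivSBL) of Zhang, Zhu and Xia \cite{ZZX}, every entry of a correlated block has its own variance. Their main guarantee \cite[Theorem 4.1]{ZZX} is that the global minimizer of the cost recovers $x^*$ as the noise precision $\beta$ tends to infinity, whatever the correlation matrices are. The earlier arguments known to us for results of this kind are of two types.

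\paragraph{Zero noise}
For uncorrelated priors, Wipf and Rao \cite{WR}, followed by Yang, Xie and Zhang \cite{YXZ}, set the noise variance to zero and show that the cost diverges to $-\infty$ at variances supported on the sparsest solution. This argument is brief, but it does not control the minimizers as $\beta\to\infty$, and it cannot distinguish between variances with the correct support.

\paragraph{Vanishing noise}
The proof in \cite[Appendix E]{ZZX}, which follows Zhang and Rao \cite{ZR}, writes the cost variationally and exchanges two minimizations to obtain an implicit penalty on the signal. It imports an expansion of that penalty in $\log\beta$ from Wipf et al.\ \cite[Lemma 1]{Wipf}, and then a uniqueness theorem for sparse solutions from Cotter et al.\ \cite{Cot}. The analytic work lies in the imported expansion. Its $O(1)$ remainder also depends on the signal, so a further argument is needed to apply it to minimizers that move with $\beta$.

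\medskip
In this paper, we bound the error directly at each finite $\beta$. This removes the implicit penalty, its expansion, the exchange of limit and minimum, and the separate theorem on sparse solutions. What remains is the Cauchy--Schwarz inequality, monotonicity of the determinant, and $q^k\le k!\,e^q$. Two ideas are inherited. Comparing candidates by their order of growth in $\beta$ comes from \cite{Wipf,ZR}. Our count of coordinates is a quantitative form of the classical observation that a competitor to an $s$-sparse solution has at least $M+1-s$ non-zero entries \cite{GR,DE}.

\section{The diversified Bayesian model}

\subsection{Prior}

Divide the $N=gL$ coordinates into $g$ blocks of length $L$. Given variances $\gamma\in[0,\infty)^N$ and positive definite $L\times L$ matrices $B_1,\dots,B_g$, the prior of \cite{ZZX} is $\mathcal N(0,\Sigma_0)$, where
\[
\Sigma_0=GBG,\qquad G=\diag(\sqrt{\gamma_1},\dots,\sqrt{\gamma_N}),\qquad B=\diag(B_1,\dots,B_g).
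\]

\subsection{Posterior mean and cost}

For $\beta>0$, put $\Sigma_y=\beta^{-1}I+\Phi\Sigma_0\Phi^\top$. The posterior mean and the cost are
\begin{equation}\label{cost}
\mu=\Sigma_0\Phi^\top\Sigma_y^{-1}y,\qquad
\mathcal L(\gamma)=y^\top\Sigma_y^{-1}y+\log\det\Sigma_y .
\end{equation}
For positive variances, $\mu$ equals the expression $\beta(\Sigma_0^{-1}+\beta\Phi^\top\Phi)^{-1}\Phi^\top y$ used in \cite{ZZX}. Formula \eqref{cost} extends it continuously to zero variances. Minimizing $\mathcal L$ is the same as minimizing
\[
F(\gamma):=\beta^Me^{\mathcal L(\gamma)}=e^qD,\qquad\text{where}\quad
q=y^\top\Sigma_y^{-1}y,\quad D=\det(I+\beta\Phi\Sigma_0\Phi^\top).
\]

\section{Global minimum and local minima}

Let $x^*$ have $K_0$ non-zero blocks, support $S$, and $s=|S|\le K_0L$ non-zero entries. As in \cite[Appendix E]{ZZX}, the matrices $B_i$ are arbitrary but given, and the minimization is over $\gamma$. The letters $c,C$ denote positive constants that may change from line to line. They depend on $\Phi$, $B$ and $x^*$, but never on $\beta$ or $\gamma$. Index sets used as subscripts select entries, columns or submatrices.

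\subsection{Analysis of global minimum}

\begin{theorem}\label{main}
Assume \eqref{model} and the URP. Suppose that $K_0<(M+1)/(2L)$, or merely that $2s\le M$. Then the following hold for every choice of positive definite $B_1,\dots,B_g$.
\begin{enumerate}
\item[(i)] For each $\beta\ge1$ the cost has a global minimizer, and the posterior mean $\hat x$ at any global minimizer satisfies
\[
\|\hat x-x^*\|^2\le C\beta^{-\frac{M+1-2s}{M+1-s}}.
\]
In particular, $\hat x\to x^*$ as $\beta\to\infty$.
\item[(ii)] For all sufficiently large $\beta$ the global minimizer $\hat\gamma$ is unique. As $\beta\to\infty$, it converges to a vector with support $S$.
\end{enumerate}
\end{theorem}

Theorem \ref{main} contains \cite[Theorem 4.1]{ZZX}. For $y\neq0$, recovery can be exact only in the limit, because $y-\Phi\mu=\beta^{-1}\Sigma_y^{-1}y$.

Part (i) is the claim argued in \cite{ZZX}. Its whole proof, given in Appendix \ref{A}, consists of the chain
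\[
\bigl(\beta\|\hat x-x^*\|^2\bigr)^{M+1-s}\le CF(\hat\gamma)\le CF(\mathbf 1_S)\le C\beta^s ,
\]
where $\mathbf 1_S$ is the indicator of $S$. A wrong answer costs $M+1-s$ powers of $\beta$, and the true support costs $s$. The hypothesis $2s\le M$ says exactly that the first number is larger. Part (ii) justifies the word ``unique'' in the original statement. It is proved in Appendix \ref{B} and is not needed for recovery.

The constant in (i) depends on $B$ only through bounds on its eigenvalues. Thus (i) also holds if $B$ is re-estimated for each $\beta$, provided its spectrum stays in a fixed compact subset of $(0,\infty)$. Appendix \ref{D} shows that some restriction on such re-estimation is necessary.

\subsection{Analysis of local minima}

Theorem 4.4 of \cite{ZZX} states that every local minimizer has $\|\hat\gamma\|_0\le\sqrt M$. This is incompatible with exact recovery.

\begin{example}\label{ex}
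Take $M=6$, $N=9$, $L=3$, the Vandermonde matrix $\Phi_{ij}=j^{\,i-1}$, and $x^*=(1,1,1,0,\dots,0)^\top$. The URP holds and $K_0=1<7/6$. By Theorem \ref{main}(i), the first three entries of $\hat x$ are non-zero for large $\beta$. Since $\gamma_j=0$ forces $\mu_j=0$, a global minimizer has $\|\hat\gamma\|_0\ge3>\sqrt6$.
\end{example}

The argument in \cite[Appendix H]{ZZX} treats $\sqrt\gamma\otimes\sqrt\gamma$ as ranging over a convex set, which overlooks its rank-one constraint. The method of \cite[Theorem 2]{WR}, also used in \cite{ZR}, is to hold $\Sigma_y^{-1}y$ fixed and exploit the concavity of $\log\det$. Applied to whole blocks, it gives a valid bound, proved in Appendix \ref{C}.

\begin{proposition}\label{local}
Fix any $y$, $\beta$ and $B_1,\dots,B_g\succ0$. Every strict local minimizer of $\mathcal L$ has at most $M$ non-zero blocks. Every local minimizer has the same $\Sigma_y$, and hence the same cost, as some variance vector with at most $M$ non-zero blocks.
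\end{proposition}

\section{Conclusions}

Exact recovery for DivSBL follows from one error bound and one test point. The proof never uses that $B$ is block diagonal, so it covers unequal blocks and correlation between blocks, and it depends only on the number of non-zero entries of the signal. Like the original theorem, it concerns global minimizers and does not assert that the DivSBL iteration finds one.

\appendix

\section{Proof of Theorem \ref{main}(i)}\label{A}

\begin{proof}
If $s=0$, then $\mu=0$ and $F=D$ is minimized only at $\gamma=0$, which gives both parts of the theorem. Assume $s\ge1$ and put $k=M+1-s$, so that $s<k\le M$.

\emph{Basic estimates.}
Let $\gamma$ be arbitrary, $u=\Sigma_y^{-1}y$ and $v=\Phi^\top u$. Then $y-\Phi\mu=u/\beta$, $\mu=\Sigma_0v$, and $q=\|u\|^2/\beta+v^\top\Sigma_0v$. Together with Cauchy--Schwarz for the form $\Sigma_0$, these identities give
\begin{equation}\label{cs}
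\|y-\Phi\mu\|^2\le q/\beta,\qquad \mu_j^2\le B_{jj}\gamma_j\,q .
\end{equation}
Let $T$ be any set of at most $M$ indices. We have $\Phi\Sigma_0\Phi^\top\succeq c\,\Phi_TG_{TT}^2\Phi_T^\top$ since $B\succ0$, and $\Phi_T^\top\Phi_T\succeq cI$ by the URP. Using $\det(I+AA^\top)=\det(I+A^\top A)$, we get
\begin{equation}\label{det}
D\ge\det\bigl(I+c\beta\,G_{TT}\Phi_T^\top\Phi_TG_{TT}\bigr)\ge c\prod_{j\in T}(1+\beta\gamma_j).
\end{equation}
In particular, the continuous function $F\ge D$ tends to infinity with $\|\gamma\|$, so it has a global minimizer $\hat\gamma$.

\emph{The cost bounds the error.}
Let $\tau$ be the $k$-th largest entry of $\gamma$, and let $d=\mu-x^*$. The set $J=S\cup\{j:\gamma_j>\tau\}$ has at most $s+k-1=M$ elements, so the URP gives
\[
\|d_J\|\le C\|\Phi_Jd_J\|\le C\bigl(\|\Phi d\|+\|d_{J^c}\|\bigr).
\]
Here $\Phi d=\Phi\mu-y$, and for $j\notin J$ we have $d_j=\mu_j$ and $\gamma_j\le\tau$. Hence \eqref{cs} yields $\beta\|d\|^2\le Cq(1+\beta\tau)$. Raise this to the power $k$. By $q^k\le k!\,e^q$, and by \eqref{det} for the $k$ largest variances,
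\begin{equation}\label{lower}
\bigl(\beta\|\mu-x^*\|^2\bigr)^k\le Ce^qD=CF(\gamma).
\end{equation}

\emph{The true support has small cost.}
At $\gamma=\mathbf 1_S$, the matrix $\Sigma_0$ has rank $s$ and does not depend on $\beta$, so $D\le C\beta^s$ for $\beta\ge1$. Also $\Sigma_0\succeq c\,x^*x^{*\top}$, so $q=u^\top\Sigma_yu\ge c(u^\top y)^2=cq^2$, which gives $q\le C$. Therefore
\begin{equation}\label{upper}
F(\hat\gamma)\le F(\mathbf 1_S)\le C\beta^s .
\end{equation}
Combining \eqref{lower} and \eqref{upper} gives $\|\hat x-x^*\|^2\le C\beta^{s/k-1}$, as claimed.
\end{proof}

\section{Proof of Theorem \ref{main}(ii)}\label{B}

We rescale the variances so that the cost extends smoothly to $\beta=\infty$, and then apply the usual perturbation argument for a non-degenerate minimum.

\begin{proof}
Again let $s\ge1$, so that $s+1\le M$.

\emph{Rescaling.}
Let $\gamma$ be any global minimizer, with $\beta$ large. Part (i) and \eqref{cs} give $q\gamma_j\ge c$ for $j\in S$. For $l\notin S$, \eqref{upper} and \eqref{det} with $T=S\cup\{l\}$ give
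\[
e^q(1+\beta\gamma_l)\prod_{j\in S}\gamma_j\le C .
\]
Thus $e^qq^{-s}\le C$, so $q\le C$ and $\gamma_j\ge c$ on $S$. The same display now gives $\gamma_j\le C$ on $S$ and $\beta\gamma_l\le C$ off $S$. Introduce coordinates $\theta=(t,h)$ by
\[
t_j=\gamma_j^{-1/2}\quad(j\in S),\qquad h_l=(\beta\gamma_l)^{1/2}\quad(l\notin S).
\]
For large $\beta$, all global minimizers then lie in one compact subset $\mathcal K$ of the open set $\Omega=(0,\infty)^s\times\mathbb R^{N-s}$.

List the indices of $S$ first. Multiplying $\Phi$ and $y$ by an orthogonal matrix does not change $\mathcal L$, so we may assume
\[
\Phi=\begin{pmatrix}U&V\\0&W\end{pmatrix},\qquad U\in\mathbb R^{s\times s}.
\]
By the URP, $U$ is invertible and no column of $W$ is zero. Put $\varepsilon=\beta^{-1/2}$, $P=\diag(t)$, $H=\diag(h)$ and $E=\diag(U^{-1},\varepsilon^{-1}I)$. Then $Ey=z:=(x_S^*,0)$, and $E\Sigma_yE^\top$ equals
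\[
R_\varepsilon=\begin{pmatrix}\varepsilon^2(U^\top U)^{-1}&0\\0&I\end{pmatrix}+A_\varepsilon BA_\varepsilon^\top,
\qquad
A_\varepsilon=\begin{pmatrix}P^{-1}&\varepsilon U^{-1}VH\\0&WH\end{pmatrix}.
\]
This matrix is positive definite for all $(\varepsilon,\theta)\in\mathbb R\times\Omega$: a null vector $(w_1,w_2)$ has $w_2=0$ by the first summand, and then $w_1=0$ by the second. Hence
\[
f_\varepsilon(\theta)=z^\top R_\varepsilon^{-1}z+\log\det R_\varepsilon
\]
is smooth on $\mathbb R\times\Omega$. For $\varepsilon>0$ and $h\ge0$, it differs from $\mathcal L$ by a term independent of $\theta$.

\emph{The limiting cost.}
The leading block of $R_0$ is $P^{-1}B_{SS}P^{-1}$. Its Schur complement is $I+WHB'HW^\top$, where $B'\succ0$ is the Schur complement of $B_{SS}$ in $B$. Since $W$ has no zero column,
\[
\det(I+WHB'HW^\top)\ge1+\tr(WHB'HW^\top)\ge1+c\|h\|^2 .
\]
Block inversion also gives $z^\top R_0^{-1}z\ge x_S^{*\top}PB_{SS}^{-1}Px_S^*$, with equality at $h=0$. With $X=\diag(x_S^*)$, it follows that
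\begin{align*}
f_0(t,h)&\ge f_0(t,0)+\log(1+c\|h\|^2),\\
f_0(t,0)&=t^\top XB_{SS}^{-1}Xt-2\sum_{j\in S}\log t_j+\log\det B_{SS}.
\end{align*}
The last function is strongly convex, and tends to infinity at the boundary of $(0,\infty)^s$ and as $\|t\|\to\infty$. Let $t^*$ be its minimizer and $\theta^*=(t^*,0)$. Then
\[
f_0(\theta)-f_0(\theta^*)\ge c\|t-t^*\|^2+\log(1+c\|h\|^2)\qquad(\theta\in\Omega).
\]
So $\theta^*$ is the only minimizer of $f_0$ on $\Omega$, and $\nabla^2f_0(\theta^*)\succ0$.

\emph{Perturbation.}
By continuity of the Hessian, there is a fixed ball $\mathcal B\subset\Omega$ about $\theta^*$ on which $f_\varepsilon$ is strictly convex for all small $\varepsilon$. Every global minimizer $\theta$ of $\mathcal L$ satisfies $f_\varepsilon(\theta)\le f_\varepsilon(\theta^*)$, and $f_\varepsilon\to f_0$ uniformly on $\mathcal K\cup\{\theta^*\}$. Hence all global minimizers tend to $\theta^*$. For large $\beta$ they lie in the convex set $\mathcal B\cap\{h\ge0\}$, where $f_\varepsilon$ has at most one minimizer. This proves uniqueness, with $\hat\gamma_j\to(t_j^*)^{-2}$ on $S$ and $\hat\gamma_l\to0$ off $S$.
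\end{proof}

\section{Proof of Proposition \ref{local}}\label{C}

\begin{proof}
At a local minimizer write $\Sigma_y=\beta^{-1}I+\sum_iQ_i$, where $i$ runs over the non-zero blocks of $\gamma$ and $Q_i$ is the contribution of block $i$ to $\Phi\Sigma_0\Phi^\top$. Let $u=\Sigma_y^{-1}y$, and suppose that $\Delta=\sum_ia_iQ_i$ satisfies $\Delta u=0$. For small $|r|$, multiplying the variances in block $i$ by $1+ra_i$ changes $\Sigma_y$ to $\Sigma_y+r\Delta$. This leaves $u$ and $q=y^\top u$ unchanged. If $\Delta\ne0$, then $\log\det(\Sigma_y+r\Delta)$ is strictly concave in $r$, contradicting local minimality. So $\Delta\mapsto\Delta u\in\mathbb R^M$ is injective on the span of the $Q_i$, which therefore has dimension at most $M$.

At a strict local minimizer the $Q_i$ are linearly independent, because a relation $\sum_ia_iQ_i=0$ would give a segment of constant cost. This proves the first claim. For the second, use Carath\'eodory's theorem for cones \cite[\S17]{Roc}: a non-negative combination of vectors in a space of dimension at most $M$ is a non-negative combination of at most $M$ of them. Apply it to $\sum_iQ_i$, and multiply the variances in each block by the resulting coefficient.
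\end{proof}

\section{Correlation matrices that degenerate with $\beta$}\label{D}

Recovery can fail if $B$ depends on $\beta$ without restriction. In Example \ref{ex}, the URP lets us write $y=\Phi w$, where $w=(0,w_2,w_3)$ in block notation. Take $B_1=I$ and $B_i=w_iw_i^\top+\beta^{-1}I$ for $i=2,3$. The constants below depend only on $\Phi$ and $x^*$.

When $\gamma$ is the indicator of the last two blocks, $\Sigma_0\succeq ww^\top/2$, so $q\le2$ as in the proof of \eqref{upper}. Moreover, $\beta\Sigma_0$ is a fixed matrix plus $\beta$ times a fixed matrix of rank at most two, so $D\le C\beta^2$. Thus $\min F\le C\beta^2$ for $\beta\ge1$.

Since $B_1=I$, every $\gamma$ satisfies $\Phi\Sigma_0\Phi^\top\succeq\Phi_SG_{SS}^2\Phi_S^\top$. So \eqref{det} holds for $T=S$ with a constant independent of $\beta$, and \eqref{cs} gives
\[
F(\gamma)\ge c\,q^3\beta^3\gamma_1\gamma_2\gamma_3\ge c\,\beta^3(\mu_1\mu_2\mu_3)^2 .
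\]
At global minimizers we therefore have $\hat x_1\hat x_2\hat x_3\to0$, whereas $x_1^*x_2^*x_3^*=1$.

\end{document}
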